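\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1.5cm,right=1.5cm,top=1.5cm,bottom=1.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dom}{\mathfrak{D}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
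\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Existence and non-existence theorems\\ for sub-Lorentzian wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether Leray's theorem on the wave equation extends to globally hyperbolic sub-Lorentzian manifolds, as the existence theorem for longest paths does. We prove that, for a smooth structure of any rank, a timelike abnormal extremal satisfying the Goh condition and a quantitative Legendre condition rules out a retarded Green operator, even locally. For globally hyperbolic structures of rank two that have only contact, Martinet or Engel points and no lightlike abnormal direction, this is the only obstruction. No symmetry is assumed in these results. On every Carnot group of step two, the left-invariant d'Alembertian has a Green operator supported in the reachable set, with the same $L^2$ bound as in Minkowski space. On free Carnot groups of higher step it has none.
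\end{abstract}

\section{Problem statement}

In Minkowski space, the equation $(\partial_0^2-\partial_1^2-\dots-\partial_r^2)u=f$ with a test function $f$ has a solution that vanishes outside the causal future of $\supp f$. Leray~\cite{leray} introduced global hyperbolicity in order to extend this fact to curved spaces, see also~\cite{bgp}. The same condition guarantees the existence of longest paths. Thus, in Lorentzian geometry, one hypothesis settles both the variational problem and the wave equation.

Lokutsievskiy and Podobryaev~\cite{lp} proved an existence theorem for sub-Lorentzian longest paths in terms of a closed time form, and showed that it applies to all Carnot groups. We study the wave equation under their hypothesis. Let us fix the terminology.

A \emph{sub-Lorentzian structure} of rank $r+1\ge2$ on a smooth manifold $M$ is a smooth subbundle $\Delta\subset TM$ with a smooth time-oriented quadratic form $g$ of signature $(1,r)$, see~\cite{grochowski}. We write $C_x^+\subset\Delta_x$ for the closed future cone, and $X_0,\dots,X_r$ for a local orthonormal frame with $X_0\in C^+$. A Lipschitz path is \emph{admissible} if its velocity lies in $C^+$ almost everywhere. The set reachable from $K$ along admissible paths is denoted by $\A^+(K)$, or by $\A^+_\Omega(K)$ if the paths must stay in $\Omega$. Reversing the time orientation gives $\A^-(K)$.

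\begin{definition}\label{def:gh}
We call $M$ \emph{globally hyperbolic} if there are a complete Riemannian metric, a point $o\in M$ and a smooth function $T$ such that
\[
dT(\xi)\ge\frac{|\xi|}{1+\dist(o,x)}\qquad\text{for all }x\in M,\ \xi\in C_x^+.
\]
\end{definition}

This is the hypothesis of~\cite[Theorem~1]{lp}, with the exact time form written as $dT$. The proof given there shows that the sets $\A^+(K)\cap\{T\le t\}$ and $\A^-(K)\cap\{T\ge t\}$ are compact for compact $K$. For the relation with the classical definition see~\cite{bernard-suhr}.

\begin{definition}
A \emph{wave operator} is a differential operator on $M$ that has the local form
\[
P=X_0^2-X_1^2-\dots-X_r^2+\sum_{a=0}^r c_aX_a+c
\]
with smooth complex coefficients $c_a$, $c$. A \emph{retarded Green operator} for $P$ is a linear map $G^+:C_c^\infty(M)\to C^\infty(M)$ such that
\[
PG^+f=G^+Pf=f,\qquad \supp G^+f\subset\A^+(\supp f).
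\]
\end{definition}

The class of wave operators does not depend on the frame. It is closed under transposition $P\mapsto P^t$ with respect to a smooth volume, and it contains the divergence of the horizontal gradient.

Our question is whether a wave operator on a globally hyperbolic manifold has a retarded Green operator. If $\Delta\ne TM$, then $P$ has double characteristics on the annihilator of $\Delta$. The usual energy $\sum\|X_au\|^2$ does not control the brackets $[X_0,X_j]u$ that occur in its derivative, so Leray's argument does not apply. We prove three theorems.
\begin{itemize}
\item In any rank, a timelike abnormal extremal with the Goh condition and a quantitative Legendre condition is an obstruction (Theorem~\ref{th:non}).
\item In rank two, the Green operator exists if every point is a contact point, or a Martinet or Engel point with spacelike abnormal direction (Theorem~\ref{th:exist}). This gives a criterion for such manifolds when no abnormal direction is lightlike (Corollary~\ref{crl:ranktwo}).
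\item On a Carnot group of step two and any rank, the left-invariant operator $X_0^2-\sum X_j^2$ always has a Green operator (Theorem~\ref{th:carnot}).
\end{itemize}
Earlier work and the origin of the methods are discussed in Section~\ref{sec:discussion}.

\section{Supports of solutions and reachable sets}

Let $dT>0$ on $C^+\setminus0$. As in~\cite{lp}, we parametrize admissible paths by $T$. They become solutions of a differential inclusion with the compact convex right-hand side
\[
U_x=\{\xi\in C^+_x\,|\,dT(\xi)=1\}.
\]
In the analytic case, this inclusion also governs the supports of solutions.

\begin{lemma}\label{lem:support}
Let an open set $\Omega\subset\R^n$ carry a sub-Lorentzian structure and a function $T$ as above. Let $P$ be an operator with real-analytic coefficients whose principal symbol is a non-vanishing multiple of $p(X_0)^2-\sum p(X_j)^2$, $p\in T^*\Omega$. If $Pu=f$, then from every point of $\supp u$ there issues a solution of $\dot x\in-U_x$ that stays in $\supp u$ and either reaches $\supp f$ or leaves every compact subset of $\Omega$.
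\end{lemma}

\begin{proof}
Let $p$ be a proximal normal to $\supp u$ at a point $x\notin\supp f$, that is, the normal of a ball touching $\supp u$ from outside. By Holmgren's theorem in the form~\cite[Theorem~8.6.5]{hormander}, the covector $p$ is characteristic. Hence it annihilates a non-zero vector of $C^+_x$. This vector is $X_0$ if $p(X_0)=0$, and $X_0-\sum p(X_j)X_j/p(X_0)$ otherwise. Thus $\min_{\xi\in-U_x}p(\xi)\le0$ for every proximal normal. This is the criterion for a closed set to contain a trajectory of the inclusion starting at each of its points~\cite[Ch.~4, \S\,2]{clsw}. Take a maximal such trajectory in $\Omega\setminus\supp f$. If it stays in a compact subset of $\Omega$, then it has finite duration and an end point, which must lie in $\supp f$.
\end{proof}

Call a smooth solution of $Pu=f$ \emph{retarded} if $\supp u\subset\A^+(\supp f)$, and \emph{advanced} if $\supp u\subset\A^-(\supp f)$. Global hyperbolicity makes our question local.

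\begin{proposition}\label{prop:global}
Let $M$ be globally hyperbolic. Suppose that every point has a neighborhood $\Omega$ such that, for each $f\in C_c^\infty(\Omega)$, the equation $Pu=f$ has a retarded solution in $\Omega$ and the equation $P^tv=f$ has an advanced solution in $\Omega$. Then $P$ has a unique retarded Green operator.
\end{proposition}

\begin{proof}
Let $f\in C_c^\infty(M)$ and $Z=\A^+(\supp f)$, and fix $t\in\R$. The sets $U_x$ are locally bounded. So we can cover $Z\cap\{T\le t\}$ by the interiors of finitely many compact sets $K_i$, and find $\varepsilon>0$, such that each compact set
\[
\A^+(K_i)\cap\{T\le t_i+2\varepsilon\},\qquad t_i=\max\nolimits_{K_i}T,
\]
lies in a neighborhood $\Omega_i$ from the hypothesis. Take smooth functions $\chi_i$ supported in $K_i$ whose sum is $1$ near $Z\cap\{T\le t\}$. Take cut-offs $\theta_i(T)$ equal to $1$ for $T\le t_i+\varepsilon$ and to $0$ for $T\ge t_i+2\varepsilon$.

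Let $f'$ be a test function supported in $Z\cap\{T\ge t'\}$, and let $u_i$ be a retarded solution of $Pu_i=\chi_if'$ in $\Omega_i$. Then $u'=\sum\theta_iu_i$ is a test function supported in $Z\cap\{T\ge t'\}$, and $f'-Pu'$ is supported in $Z\cap\{T\ge\min(t'+\varepsilon,t)\}$. Starting with $f$, we move the source into $Z\cap\{T\ge t\}$ in finitely many steps. Repeating this for $t+1,t+2,\dots$, we obtain a retarded solution on $M$ as a locally finite sum. Advanced solutions for $P^t$ are constructed in the same way.

Suppose that $Pu=0$ and $\supp u\subset\A^+(K)$ with $K$ compact. If $v$ is an advanced solution of $P^tv=f$, then $\supp u\cap\supp v$ is compact, so $\int uf=\int uP^tv=0$. Hence $u=0$. This uniqueness gives the linearity of $G^+$ and the identity $G^+Pf=f$.
\end{proof}

\section{Non-existence Theorem}

Let $\Delta^2_q$ be the span of the fields $X_a$ and $[X_a,X_b]$ at a point $q$. If $\lambda\in T_q^*M$ annihilates $\Delta_q^2$, then $\lambda([\xi,[\eta,\zeta]])$ depends only on the values at $q$ of the horizontal fields $\xi,\eta,\zeta$.

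\begin{theorem}\label{th:non}
Let $M$ be a smooth sub-Lorentzian manifold and let $\lambda\in T^*_qM$ annihilate $\Delta^2_q$. Suppose that in some orthonormal frame
\begin{enumerate}
\item[\emph{(1)}] $\lambda([X_0,[X_a,X_b]])=0$ for all $a,b$;
\item[\emph{(2)}] $|\lambda([\xi,[\xi,\eta]])|<\sqrt2\,\lambda([\xi,[X_0,\xi]])$ for all unit vectors $\xi,\eta\in\Delta_q$ orthogonal to $X_0$.
\end{enumerate}
Then $q$ has a neighborhood $\Omega_0$ with the following property. For every wave operator $P$ and every neighborhood $\Omega\subset\Omega_0$ of $q$, there is $f\in C_c^\infty(\Omega)$ such that $Pu=f$ has no distributional solution in $\Omega$ supported in the closure of $\A^+_{\Omega_0}(\supp f)$.

In particular, if $M$ is globally hyperbolic, then no wave operator on $M$ has a retarded Green operator.
\end{theorem}

\begin{remark}\label{rem:goh}
Let $\lambda(t)$ be an abnormal extremal with timelike velocity $X_0$ that satisfies the Goh condition $\lambda(t)([X_a,X_b])\equiv0$. Differentiating this identity gives~(1). Up to the sign of $\lambda$, positivity of the right-hand side of~(2) is the strong generalized Legendre condition~\cite{agrachev-sarychev}. In rank two the left-hand side of~(2) vanishes, so nothing more is required. In any rank, replacing $X_1,\dots,X_r$ by $\varepsilon X_1,\dots,\varepsilon X_r$ multiplies the two sides by $\varepsilon^3$ and $\varepsilon^2$. Hence the Legendre condition implies~(2) once the cone is narrowed enough around the abnormal direction.
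\end{remark}

We give an example first.

\begin{example}\label{ex:model}
On $\R^{r+2}$ take $X_0=\partial_0-(x_1^2+\dots+x_r^2)\partial_z$ and $X_j=\partial_j$. The function $T=x_0$ satisfies Definition~\ref{def:gh} for the metric in which $X_0,\dots,X_r,\partial_z$ are orthonormal. So longest paths exist by~\cite{lp}, and the $x_0$-axis is one of them. We have $[X_i,[X_0,X_j]]=2\delta_{ij}\partial_z$ and $[X_0,[X_0,X_j]]=[X_i,X_j]=0$. Thus Theorem~\ref{th:non} applies at the origin with $\lambda=dz$.
\end{example}

The proof rests on an instability of the Klein--Gordon equation in a quadratic electromagnetic potential. Below, $\Sch$ is the Schwartz space on $\R^r$.

\begin{proposition}\label{prop:mode}
Let $V$ be a positive definite quadratic form on $\R^r$. Let $\alpha$ be a real vector field whose components are quadratic forms, with
\begin{equation}\label{eq:dominance}
x\cdot\alpha(x)=0,\qquad 9|\alpha(x)|^2<8V(x)^2\quad\text{for }x\ne0.
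\end{equation}
Put $\Pi=-i\nabla+\alpha$ and $L(\omega)=\Pi^2-(V-\omega)^2$. Then there is $\omega$ with $\im\omega>0$ such that
\begin{enumerate}
\item[\emph{(a)}] $L(\omega)\psi=0$ for some non-zero $\psi\in\Sch$;
\item[\emph{(b)}] the operator $L_0=(\partial_0-iV)^2+\Pi^2$ maps the space $e^{i\omega x_0}\,\CC[x_0]\otimes\Sch$ onto itself.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\mu=1+V$, $W=V-\omega$ and $\gamma=\im\omega$. The space
\[
\Dom=\{u\,|\,\mu^{1/2}u\in L^2,\ \mu^{-1/2}L(\omega)u\in L^2\}\subset H^2_{\rm loc}
\]
does not depend on $\omega$. Let $u\in\Dom$, and let $\chi_R=\chi(x/R)$ be a standard cut-off. If $\sigma>0$ is smooth and bounded, with $|\nabla\sigma|\le C_0\sigma$, we pair $L(\omega)u$ with $\chi_R^2\sigma\mu^{-1}u$ and take the real part. Letting $R\to\infty$, we get
\begin{equation}\label{eq:real}
\int\sigma\mu^{-1}|\Pi u|^2\le C(\omega,C_0)\int\sigma\left(\mu|u|^2+\mu^{-1}|L(\omega)u|^2\right).
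\end{equation}
In particular, $|u||\Pi u|\in L^1$. Now let $\sigma$ be smooth and complex, with $\sigma$, $\nabla\sigma$ and $\mu\im\sigma$ bounded. We pair $L(\omega)u$ with $\chi_R\sigma u$ and take the imaginary part. The term containing $\nabla\chi_R$ tends to zero, and therefore
\begin{equation}\label{eq:imag}
\left|\im\int\bar\sigma\bar u\,L(\omega)u-\int\left(\im\bar\sigma\,|\Pi u|^2-\im(\bar\sigma W^2)|u|^2\right)\right|\le\int|\nabla\sigma||u||\Pi u|.
\end{equation}
Taking $\sigma=1$ and $\omega=-1$, we see that $H=\mu^{-1/2}L(-1)\mu^{-1/2}$ is symmetric on its maximal domain $D(H)=\mu^{1/2}\Dom$. Hence $H$ is self-adjoint. With $\zeta=\omega+1$ we have
\[
H(\zeta):=\mu^{-1/2}L(\omega)\mu^{-1/2}=H+2\zeta-\zeta^2\mu^{-1}.
\]

\begin{lemma}\label{lem:resolvent}
\emph{(i)} The operator $\mu^{-1}:D(H)\to L^2$ belongs to a Schatten class $S_p$, $p<\infty$.

\emph{(ii)} For non-real $\zeta$, the operator $H(\zeta)$ is Fredholm of index zero, and its inverse is meromorphic. For every $\delta>0$, the inverse exists and is uniformly bounded on $L^2$ when $|\im\zeta|\ge\delta|\zeta|$ and $|\zeta|$ is large.

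\emph{(iii)} If $\gamma\ne0$, $u\in\Dom$ and $L(\omega)u\in\Sch$, then $u\in\Sch$.
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:real} and $|\alpha|\le C\mu$, this operator is bounded from $D(H)$ to $\{v\,|\,\nabla v\in L^2,\ \mu v\in L^2\}$. That space lies in the form domain of the harmonic oscillator, whose embedding in $L^2$ is in $S_p$ for $p>2r$.

(ii) By~(i), $H(\zeta)$ is a compact perturbation of the isomorphism $H+2\zeta:D(H)\to L^2$. In the stated region $|W|=|\mu-\zeta|\ge c_\delta(\mu+|\zeta|)$. So the function $\sigma=W/|W|$ satisfies $|\nabla\sigma|=|\gamma||\nabla V|/|W|^2\le|\gamma|$ for large $|\zeta|$. Then~\eqref{eq:imag} gives
\[
\frac{|\gamma|}2\int\left(\frac{|\Pi u|^2}{|W|}+|W||u|^2\right)\le\int|u||L(\omega)u|.
\]
This proves the invertibility and the bound. The analytic Fredholm theorem now applies in each half-plane.

(iii) Let $\jb x=(1+|x|^2)^{1/2}$ and $\sigma=(\jb x/\jb{\varepsilon x})^{2m}$, so that $|\nabla\sigma|\le C_m\sigma/\jb x$ for $0<\varepsilon\le1$. Since $\im W^2=-2\gamma(V-\re\omega)$, inequalities~\eqref{eq:real} and~\eqref{eq:imag} give
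\[
\int\sigma\mu|u|^2\le C\int\sigma|u|^2+C
\]
uniformly in $\varepsilon$. Outside a large ball, the integral on the right is absorbed by the left-hand side. Thus $\jb x^mu\in L^2$ for all $m$. The coefficients of $L(\omega)$ are polynomials, so interior elliptic estimates give $u\in\Sch$.
\end{proof}

\begin{lemma}\label{lem:eigen}
There are $\omega\in\CC$ and a non-zero $u\in\Dom$ with $L(\omega)u=0$.
\end{lemma}

\begin{proof}
We use the following theorem of Langer and Krein~\cite{langer,krein}. Let $P_\pm$ be complementary orthogonal projections in a Hilbert space. Let $Y$ be a bounded operator that is self-adjoint for the form $\|P_+x\|^2-\|P_-x\|^2$, and suppose that $P_+YP_-$ is compact. Then $Y$ has an invariant maximal non-negative subspace. Such a subspace is the graph of a contraction defined on the whole range of $P_+$.

On the space of pairs $x=(v,s)\in L^2\oplus L^2$ consider
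\[
J=\begin{pmatrix}-2&1\\1&0\end{pmatrix},\qquad
\jb{Jx,x}=\tfrac12\|s\|^2-\tfrac12\|2v-s\|^2,\qquad Z=J^{-1}\diag(H,\mu).
\]
We use $s$ and $2v-s$ as orthogonal coordinates, so that $P_+x$ is identified with $s$. The operator $Z$ is self-adjoint for this form. The equation $(Z-\zeta)(v,s)=(v_0,s_0)$ is equivalent to
\begin{equation}\label{eq:linearization}
H(\zeta)v=s_0-2v_0+\zeta\mu^{-1}v_0,\qquad s=\mu^{-1}(\zeta v+v_0).
\end{equation}
So it suffices to find an eigenvalue of $Z$. Moreover, the resolvent $R(\zeta)=(Z-\zeta)^{-1}$ exists and grows at most polynomially in the regions of Lemma~\ref{lem:resolvent}(ii).

For a large $b>0$ put $Y=R(ib)R(-ib)$. This operator is bounded, injective and self-adjoint for the form. By~\eqref{eq:linearization}, $P_+Yx=\mu^{-1}(ibv+v_0)$, where $v$ and $v_0$ are the first components of $Yx$ and $R(-ib)x$. Both depend boundedly on $x$ in the norm of $D(H)$. Hence $P_+Y\in S_p$. The theorem provides a closed non-negative subspace $\N\ne0$ with $Y\N\subset\N$. On $\N$ we have $\|x\|\le\sqrt2\,\|P_+x\|$, so the restriction $Y_\N$ belongs to $S_p$.

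Suppose that $Y_\N$ has no non-zero eigenvalue. Then $(1-zY_\N)^{-1}$ is an entire function of $z$. By Carleman's inequality~\cite[\S\,XI.9]{dunford-schwartz}, its norm is at most $C\exp(C|z|^p)$. On the other hand,
\[
(1-zY)^{-1}=1+zR(\zeta)R(-\zeta),\qquad z=\zeta^2+b^2.
\]
So this function grows at most polynomially outside an arbitrarily thin sector around the positive axis. By the Phragm\'en--Lindel\"of principle it is a polynomial. Thus $Y_\N$ is nilpotent, which contradicts its injectivity.

Therefore $Y=(Z^2+b^2)^{-1}$ has a non-zero eigenvalue. Then $(Z-\zeta)(Z+\zeta)$ has a kernel for some $\zeta$, and one of $\pm\zeta$ is an eigenvalue of $Z$.
\end{proof}

\begin{lemma}\label{lem:rellich}
If $\omega\in\R$, $u\in\Dom$ and $L(\omega)u=0$, then $u=0$.
\end{lemma}

\begin{proof}
We adapt Kato's method~\cite{kato}. Put $y(\rho)=\rho^{(r-1)/2}u(\rho\,\cdot)\in L^2(S^{r-1})$, and regard $V$ and $\alpha$ as defined on the sphere. Since $x\cdot\alpha=0$, the equation becomes $y''+Qy=0$, where
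\[
Q=(\rho^2V-\omega)^2-\Theta^*\Theta-\frac{(r-1)(r-3)}{4\rho^2},\qquad
\Theta=-i\rho^{-1}\nabla_{S^{r-1}}+\rho^2\alpha.
\]
For $r=1$ the sphere consists of two points and $\Theta=0$. From $\rho\Theta'=-\Theta+3\rho^2\alpha$ we get, up to terms $O(\rho^2)\|y\|^2$,
\begin{align*}
\jb{\rho Q'y,y}&=4\rho^4\|Vy\|^2+2\|\Theta y\|^2-6\rho^2\re\jb{\alpha y,\Theta y},\\
\jb{(\rho Q'-2Q)y,y}&=2\rho^4\|Vy\|^2+4\|\Theta y\|^2-6\rho^2\re\jb{\alpha y,\Theta y}.
\end{align*}
By~\eqref{eq:dominance}, both forms are at least $c\rho^4\|y\|^2$ for large $\rho$, with $c>0$. For $m\ge1$ put $z=e^{m\rho}y$ and
\[
n=\|y\|^2,\qquad F=\|y'\|^2+\jb{Qy,y},\qquad E=\frac F\rho+\frac{n'}{2\rho^2}+\frac n{\rho^3},
\]
\[
F_m=\|z'\|^2+\jb{(Q+m^2-\rho)z,z}=e^{2m\rho}\left(F+mn'+(2m^2-\rho)n\right).
\]
Using the equation, we find
\[
E'=\frac{\jb{(\rho Q'-2Q)y,y}}{\rho^2}-\frac{3n}{\rho^4},\qquad
F_m'=4m\|z'\|^2+\jb{(Q'-1)z,z}-2\rho\re\jb{z,z'}.
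\]
Both derivatives are non-negative for $\rho\ge\rho_0$, where $\rho_0\ge1$ does not depend on $m$.

Suppose that $n(\rho_1)>0$ for some $\rho_1\ge\rho_0$. Choose $m$ with $F_m(\rho_1)>0$. Then $F+mn'>0$ for all large $\rho$. As $n$ is integrable, there are arbitrarily large $\rho$ with $n'\le0$. At such a point $\rho E\ge F+mn'>0$. So $E$ is eventually bounded below by a positive constant. But $E/\rho$ is integrable at infinity, because $\mu|u|^2+\mu^{-1}|\Pi u|^2\in L^1$. This contradiction shows that $u$ vanishes outside a ball. Since $u$ is real-analytic, $u=0$.
\end{proof}

By Lemmas~\ref{lem:eigen} and~\ref{lem:rellich}, $H(\zeta)$ has a kernel for some non-real $\zeta$. Its index is zero and its adjoint is $H(\bar\zeta)$, so we may assume that $\im\zeta>0$. Lemma~\ref{lem:resolvent}(iii) now gives~(a).

To prove~(b), take $\chi\in\Sch$ and expand $L(\omega')^{-1}\chi=\sum_{k\ge k_0}(\omega'-\omega)^ku_k$, where $u_k\in\Dom$. Then
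\[
L(\omega)u_k=\delta_{k0}\chi-2Wu_{k-1}+u_{k-2},
\]
so all $u_k$ lie in $\Sch$ by induction. Since $L_0e^{i\omega'x_0}u=e^{i\omega'x_0}L(\omega')u$, the function
\[
v=n!\,i^{-n}\Res_{\omega'=\omega}\,(\omega'-\omega)^{-n-1}e^{i\omega'x_0}L(\omega')^{-1}\chi
\]
solves $L_0v=x_0^ne^{i\omega x_0}\chi$. It belongs to the required space.
\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th:non}}]
Take coordinates $(x,y)$ centered at $q$, with $x=(x_0,\bar x)\in\R\times\R^r$ and $X_a(q)=\partial_{x_a}$. We identify $x$ with $\sum x_aX_a(q)$.

\smallskip
\emph{The phase.} Let $\varphi$ be the linear function with $d\varphi=\lambda$. The linear part of $X_a\varphi$ has the form $\sum m_{ab}x_b+\sum n_{ak}y_k$, and $m_{ab}=m_{ba}$ because $\lambda([X_a,X_b])=0$. After subtracting $\frac12\sum m_{ab}x_ax_b+\sum n_{ak}x_ay_k$ from $\varphi$, we have
\begin{equation}\label{eq:phase}
X_a\varphi=\alpha_a(x)+O(|x||y|+|y|^2+|x|^3)
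\end{equation}
with quadratic forms $\alpha_a$. Since $d(X_c\varphi)$ vanishes at $q$,
\[
\lambda([X_c,[X_a,X_b]])=X_c[X_a,X_b]\varphi(q)=\partial_c(\partial_a\alpha_b-\partial_b\alpha_a).
\]
Thus the closed form $d\sum\alpha_adx_a$ has the components $\lambda([x,[X_a,X_b]])$. By condition~(1), they do not depend on $x_0$. Closedness and the Poincar\'e formula show that the same form has the primitive with components
\[
\alpha_0=-V,\qquad V=\tfrac12\lambda([\bar x,[X_0,\bar x]]),\qquad \alpha_j=\tfrac13\lambda([\bar x,[\bar x,X_j]]),\quad j\ge1.
\]
Adding a cubic form in $x$ to $\varphi$, we arrange that~\eqref{eq:phase} holds with these $\alpha_a$. Condition~(2) says that $V$ is positive definite and that $V$ and $\alpha=(\alpha_1,\dots,\alpha_r)$ satisfy~\eqref{eq:dominance}.

\smallskip
\emph{An a priori inequality.} In a small neighborhood $\Omega_0$ of $q$, admissible paths can be parametrized by $x_0$. They satisfy $|d\bar x/dx_0|\le2$ and $|dy/dx_0|\le C_1(|x|+|y|)$ for some $C_1>0$. Shrink $\Omega_0$ so that $x_0<1/C_1$ in it. Then admissible paths in $\Omega_0$ cannot leave the closed set
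\[
S=\{|\bar x|\le2x_0,\ |y|\le3C_1x_0^2\}.
\]
Suppose that the theorem fails for $P$ and $\Omega$. Choose $\varepsilon>0$ with $S_\varepsilon=S\cap\{x_0\le\varepsilon\}\subset\Omega$. For every smooth $f$ supported in $S_\varepsilon$ there is a solution $u$ supported in $S$. If $v\in C^\infty(\Omega)$ vanishes for $x_0\ge\varepsilon/2$, then $\int fv=\jb{u,P^tv}$. In this formula $u$ can be cut off so as to be supported in $S_\varepsilon$.

Any two points of $S_\varepsilon$ are joined in $S_\varepsilon$ by an arc of length at most twice their distance: first increase $x_0$, then move inside a convex slice. A distribution supported in such a compact set is bounded by a $C^N$ norm taken over that set~\cite[Theorem~2.3.10]{hormander}. So the form $\int fv$ is separately continuous, when $f$ ranges over the Fr\'echet space of smooth functions supported in $S_\varepsilon$ and $v$ carries the seminorms $\|P^tv\|_{C^N(S_\varepsilon)}$. By the Banach--Steinhaus theorem it is jointly continuous. Hence there are $C$ and $N$ such that
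\begin{equation}\label{eq:apriori}
\left|\int fv\right|\le C\|f\|_{C^N}\|P^tv\|_{C^N(S_\varepsilon)}
\end{equation}
for all these $f$ and $v$.

\smallskip
\emph{Approximate solutions.} Put $x=h^2x'$ and $y=h^3y'$. The coefficients of $X_a-\partial_{x_a}$ vanish at $q$. Together with~\eqref{eq:phase}, this gives
\[
h^2e^{-i\varphi/h^6}X_ae^{i\varphi/h^6}=\partial_{x'_a}+i\alpha_a(x')+O(h),
\]
with coefficients smooth in $(h,x',y')$. Since $P^t$ is a wave operator, Taylor's formula gives, for every $K$,
\[
h^4e^{-i\varphi/h^6}P^te^{i\varphi/h^6}=L_0+\sum_{1\le j<K}h^jL_j+h^KR_K.
\]
Here $L_0$ is the operator of Proposition~\ref{prop:mode}, and the $L_j$ have polynomial coefficients. The coefficients of $R_K$ and their derivatives grow at most polynomially in $(x',y')$, uniformly in $h$, as long as $(x,y)\in S_\varepsilon$.

All $L_j$ preserve the space $e^{i\omega x_0'}\,\CC[x_0',y']\otimes\Sch$, and $L_0$ maps it onto itself. So, starting from $v_0=e^{i\omega x_0'}\psi(\bar x')$, we can solve $L_0v_j=-\sum_{l=1}^jL_lv_{j-l}$ in this space. Let $\theta$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
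\[
v_h=e^{i\varphi/h^6}\,\theta(x_0'/\tau)\sum_{j<K}h^jv_j(x',y'),\qquad \tau=\frac{K}{\im\omega}\log\frac1h.
\]
For small $h$ this function vanishes for $x_0\ge\varepsilon/2$. On $S\cap\supp v_h$ we have $0\le x_0'\le2\tau$ and $|x'|+|y'|\le C\tau$. Where $\theta(x_0'/\tau)$ is not locally constant, $|e^{i\omega x_0'}|\le h^K$. Each derivative in $(x,y)$ costs at most $h^{-6}$. Therefore
\[
\|P^tv_h\|_{C^N(S_\varepsilon)}\le C_K\,h^{K-4-6N}\tau^{C_K}.
\]

Choose a test function $\chi$ supported in the interior of $S$ with $\int\chi v_0\ne0$. The function $f_h=e^{-i\varphi/h^6}\chi(x/h^2,y/h^4)$ is supported in $S_\varepsilon$ for small $h$, and
\[
\|f_h\|_{C^N}\le Ch^{-6N},\qquad \int f_hv_h=h^d\left(\int\chi v_0+O(h)\right),
\]
where $d=2(r+1)+4(\dim M-r-1)$. For $K>12N+4+d$ this contradicts~\eqref{eq:apriori} as $h\to0$.

\smallskip
Finally, let $M$ be globally hyperbolic. The function $T$ increases by a definite amount along every admissible path that starts near $q$ and leaves $\Omega_0$. So if $\Omega$ is small, admissible paths with both ends in $\Omega$ stay in $\Omega_0$. A retarded Green operator would then give the solutions that we have just excluded.
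\end{proof}

\section{Existence Theorem}

We now prove a converse in rank two. The distribution is put in a normal form, while the metric is an arbitrary smooth one.

\begin{definition}\label{def:type}
A point $q$ of a sub-Lorentzian manifold of rank two is \emph{of spacelike type} if there are coordinates $(t,y)\in\R\times\R^n$, $n\ge2$, centered at $q$, and linearly independent real polynomials $p_1,\dots,p_n$, such that $\Delta$ is spanned by
\[
\partial_t\qquad\text{and}\qquad B=\sum_{j=1}^np_j(t)\,\partial_{y_j},
\]
and the vector $B(q)$ is spacelike.
\end{definition}

\begin{theorem}\label{th:exist}
Let $M$ be a globally hyperbolic sub-Lorentzian manifold of rank two, all of whose points are of spacelike type. Then every wave operator on $M$ has a unique retarded Green operator.
\end{theorem}

\begin{example}\label{ex:forms}
The lists $(1,t)$, $(1,t^2)$ and $(1,t,t^2)$ give the normal forms of a distribution at a \emph{contact}, a \emph{Martinet} and an \emph{Engel} point, see~\cite{montgomery}. At a contact point any horizontal direction can serve as $B(q)$, so such a point is always of spacelike type. At a Martinet or Engel point, $B(q)$ spans the \emph{abnormal direction}
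\[
\{\xi\in\Delta_q\,|\,[\xi,[X_0,X_1]]\in\Delta^2_q\}.
\]
The non-constant abnormal curves are the curves tangent to it. Such a point is of spacelike type if this direction is spacelike. The list $(1,t,\dots,t^k)$ gives examples of arbitrarily large step.
\end{example}

\begin{proof}[Proof of Theorem~\emph{\ref{th:exist}}]
The hypothesis is preserved by transposition and time reversal. By Proposition~\ref{prop:global}, it suffices to construct retarded solutions near a point $q$. Since $B$ is spacelike near $q$, we may assume that $dt>0$ on $C^+\setminus0$. The lightlike directions are $X_\pm=\partial_t+\beta_\pm B$, where $\beta_+>\beta_-$. After division by a non-vanishing function,
\begin{equation}\label{eq:form}
P=X_-X_++cB'+a_0\partial_t+a_1B+a_2,\qquad B'=[\partial_t,B].
\end{equation}
Let $\mathcal C$ be the class of smooth functions on $[-1,1]\times\R^n$ that are constant for large $|y|$. We extend the coefficients from a small box around $q$ to elements of $\mathcal C$, keeping $\beta_+>\beta_-$. For $u_\pm=X_\pm u$ we then have
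\begin{equation}\label{eq:system}
X_\mp u_\pm=Pu+c_\pm B'u+(\text{a combination of }u_+,\ u_-,\ u),
\end{equation}
while $Bu$ and $\partial_tu$ are combinations of $u_+$ and $u_-$. All these coefficients are in $\mathcal C$. We will absorb the term $B'u$ by a weight in the variable $\eta$ dual to $y$.

Let $k=\max\deg p_j$. In this proof $\jb\eta=(9+|\eta|^2)^{1/2}$. Put
\[
\ell=\log\jb\eta,\qquad\delta=\jb\eta^{1/(2k)},\qquad b_j=\partial_t^j\sum_ip_i(t)\eta_i,\qquad m_j=(\delta^2+b_0^2+\dots+b_j^2)^{1/2},
\]
\[
q_j=m_{j+1}/m_j,\qquad\Lambda=q_0+\dots+q_{k-1}.
\]
The symbols of $B$ and $B'$ are $ib_0$ and $ib_1$. By linear independence, $m_k$ is comparable to $\jb\eta$. Since $\Lambda\ge q_0$ and $\Lambda\ge(m_k/m_0)^{1/k}$, we have
\begin{equation}\label{eq:rate}
|b_1|+\delta^2\le C\Lambda m_0,\qquad 1\le\Lambda\le C\jb\eta.
\end{equation}

\begin{lemma}\label{lem:weight}
There is a smooth function $\Psi(t,\eta)$ such that
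\[
|\Psi|\le C\ell,\qquad|\nabla_\eta\Psi|\le C\ell/m_0,\qquad\partial_t\Psi\ge\Lambda-C\ell.
\]
\end{lemma}

\begin{proof}
Put $s_j=b_j/m_j$, $\sigma_j=s_js_{j+1}$ and $\rho_j=(1-s_j^2)q_j\ge0$. Note that $s_{k+1}=0$, $\rho_k\le1$ and $(1-s_{j+1}^2)q_j=1/q_j\le1$. From $m_j\partial_tm_j=b_jb_{j+1}+O(m_j^2)$ we get
\[
\partial_t\log m_j=\sigma_jq_j+O(1),\qquad\partial_ts_j=s_{j+1}\rho_j+O(1).
\]
Since $0\le\log m_j\le C\ell$, it follows that for $j<k$
\[
\partial_t\sigma_j\ge\rho_j-\rho_{j+1}-C,\qquad
\partial_t(\sigma_j\log m_j)\ge q_j-\rho_j-C\ell(\rho_{j+1}+1).
\]
The first inequality gives $\partial_t\sum_{j<k}(j+1)\sigma_j\ge\sum_{j<k}\rho_j-C$. Hence, for a large constant $K$, the function
\[
\Psi=\sum_{j=0}^{k-1}\sigma_j\bigl(\log m_j+K(j+1)\ell\bigr)
\]
satisfies the first and the third estimates. The second holds because $|\nabla_\eta s_j|$, $|\nabla_\eta\log m_j|$ and $|\nabla_\eta\ell|$ are at most $C/m_0$.
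\end{proof}

Take parameters $N,A\ge1$ and $s\in\R$, and put $w=\jb\eta^{s-At}e^{-N\Psi}$. Functions of $(t,\eta)$ will act as Fourier multipliers, and norms are taken in $L^2(\R^n)$. Constants $C$ do not depend on $N,A,s$, while constants $C'$ may.

\begin{lemma}\label{lem:commutator}
Let $a\in\mathcal C$, and let $\mu$ be one of $w$, $\Lambda^{1/2}w$, $\Lambda^{-1/2}w$. Then
\[
\|\mu av\|\le C\|\mu v\|+C'\|\jb\eta^{-1}\mu v\|,\qquad
|\jb{[w,a]Bv,wv}|\le CN\|\ell^{1/2}wv\|^2+C'\|wv\|^2.
\]
\end{lemma}

\begin{proof}
The functions $\mu^{\pm1}$ grow at most polynomially, and $|\nabla_\eta\log\mu|\le CN\ell/m_0+C'/\jb\eta$. We claim that
\begin{equation}\label{eq:kernel}
\left|\frac{\mu(\eta+\zeta)}{\mu(\eta)}-1\right|\le CN\frac{\ell(\eta)}{m_0(\eta)}|\zeta|+C'\frac{\jb\zeta^{C'}}{\jb\eta}.
\end{equation}
Suppose that $\eta$ is large and $|\zeta|\le\delta(\eta)^{1/2}$. The function $m_0\ge\delta$ is Lipschitz, so $m_0$, $\ell$ and $\jb\eta$ vary by at most a factor of two on the segment $[\eta,\eta+\zeta]$. Also $|\zeta||\nabla_\eta\log\mu|\le1$ there, and the mean value theorem gives~\eqref{eq:kernel}. In all other cases $\jb\eta\le C'\jb\zeta^{4k}$, and the last term of~\eqref{eq:kernel} suffices.

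Subtracting a constant, we may assume that the Fourier transform $\hat a(\zeta)$ decreases rapidly. The kernel of $[\mu,a]\mu^{-1}$ is $\hat a(\zeta)(\mu(\eta+\zeta)/\mu(\eta)-1)$. By Young's inequality, $\|[\mu,a]v\|\le C'\|(\ell/\delta)\mu v\|$. As $\ell/\delta\to0$ at infinity, the first estimate follows. For the second, multiply~\eqref{eq:kernel} by $|b_0(\eta)|\le m_0(\eta)\le C\jb\eta$ and use $\ell(\eta)\le C\jb\zeta\,\ell(\eta)^{1/2}\ell(\eta+\zeta)^{1/2}$.
\end{proof}

\emph{The energy estimate.} Let $u$ be smooth with compact support. Put
\[
\mathbf u=(u_+,u_-,\delta u),\qquad E=\|w\mathbf u\|^2,\qquad D=\|\Lambda^{1/2}w\mathbf u\|^2.
\]
Since $m_0^2=\delta^2+b_0^2$, Lemma~\ref{lem:commutator} gives
\[
\|\Lambda^{1/2}wm_0u\|^2+\|\Lambda^{1/2}w\partial_tu\|^2\le CD+C'E.
\]
By~\eqref{eq:rate} and the same lemma,
\begin{align*}
|\jb{wc_\pm B'u,wu_\pm}|&\le\|\Lambda^{-1/2}wc_\pm B'u\|\,D^{1/2}\le CD+C'E,\\
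|\jb{w\delta\partial_tu,w\delta u}|&\le\|\Lambda^{1/2}w\partial_tu\|\,\|\Lambda^{-1/2}\delta^2wu\|\le CD+C'E.
\end{align*}
The real vector fields $\beta_\pm B$ are skew-symmetric up to bounded terms, and their commutators with $w$ are estimated in Lemma~\ref{lem:commutator}. Finally, $-\partial_t\log w\ge N\Lambda+(A-CN)\ell$. So~\eqref{eq:system} gives
\[
\tfrac12\,\partial_tE\le(C-N)D+(CN-A)\|\ell^{1/2}w\mathbf u\|^2+C'E+\|wPu\|E^{1/2}.
\]
Choose $N\ge C$ and then $A\ge CN$. By Gronwall's lemma and the bound $|\Psi|\le C\ell$, there is $\nu$ such that
\begin{equation}\label{eq:energy}
\|u(t)\|_{H^{s-\nu}}\le C_s\int_{-1}^t\|Pu(t')\|_{H^s}\,dt'
\end{equation}
for all $s$ and all $u$ vanishing near $t=-1$. The constants are uniform under $C^\infty$-small changes of the coefficients on a fixed compact set.

\smallskip
\emph{Existence.} We argue by duality, as in~\cite[\S\,23.2]{hormander}. After the change $t\mapsto-t$, the operator $P^t$ again has the form~\eqref{eq:form}. Let $f$ be a test function supported in $\{t\ge t_0\}$, $t_0>-1$. For $v$ vanishing near $t=1$, estimate~\eqref{eq:energy} gives
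\[
\left|\int fv\right|\le C_{s,f}\,\|P^tv\|_{L^2([t_0,1];H^{-s})}.
\]
By the Hahn--Banach theorem, $Pu=f$ has a solution $u\in L^2([-1,1];H^s)$ of norm at most $C_{s,f}$ that vanishes for $t<t_0$. The equation converts regularity in $y$ into regularity in $t$. So for large $s$ this solution is unique by~\eqref{eq:energy}. It is therefore independent of $s$, and smooth.

\smallskip
\emph{The support.} Let $v_0$ be larger than all speeds $|\beta_\pm B|$. For small $\varepsilon>0$, the set
\[
\Omega=\{|t|<\varepsilon,\ |y|<v_0(\varepsilon-t)\}
\]
lies in our box. A backward admissible path from a point of $\Omega$ stays in $\Omega$ while $t>-\varepsilon$. Let $f\in C_c^\infty(\Omega)$, so that we can take $t_0>-\varepsilon$.

Approximate the coefficients $\beta_\pm,c,a_i$ in $C^\infty$ by elements of $\mathcal C$ that are polynomials on the box. The corresponding solutions $u_l$ are bounded in $L^2([-1,1];H^s)$, and by uniqueness they converge weakly to $u$. So every point $x\in\Omega\cap\supp u$ is a limit of points $x_l\in\supp u_l$. By Lemma~\ref{lem:support}, the point $x_l$ is reachable from $\supp f$ inside $\Omega$ for the $l$-th cone field. These paths are uniformly Lipschitz in $t$, and the cones are convex. Hence a subsequence converges to an admissible path from $\supp f$ to $x$. Thus $u|_\Omega$ is retarded.
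\end{proof}

Theorems~\ref{th:non} and~\ref{th:exist} together give a criterion.

\begin{corollary}\label{crl:ranktwo}
Let $P$ be a wave operator on a globally hyperbolic sub-Lorentzian manifold of rank two.
\begin{enumerate}
\item[\emph{(a)}] Suppose that every point is a contact, Martinet or Engel point, and that no abnormal direction is lightlike. Then $P$ has a retarded Green operator if and only if there is no timelike abnormal curve.
\item[\emph{(b)}] If the growth vector begins with $(2,3,5)$ at some point, then $P$ has no retarded Green operator.
\end{enumerate}
\end{corollary}

\begin{proof}
If all abnormal directions in~(a) are spacelike, we apply Theorem~\ref{th:exist} and Example~\ref{ex:forms}. If one of them is timelike, we take $X_0$ along it. In this case, and for any frame in case~(b), there is a covector $\lambda$ annihilating $\Delta_q^2$ with $\lambda([X_0,[X_0,X_1]])=0$ and $\lambda([X_1,[X_0,X_1]])=1$. So Theorem~\ref{th:non} applies.
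\end{proof}

\section{The Wave Equation on Carnot Groups}

Let $G$ be a Carnot group with Lie algebra $\g=\g_1\oplus\dots\oplus\g_s$, and let $g$ be a form of signature $(1,r)$ on $\g_1$. Take an orthonormal basis $e_0,\dots,e_r$ of $\g_1$, the corresponding left-invariant fields $X_a$, and the d'Alembertian
\[
\Box=X_0^2-X_1^2-\dots-X_r^2.
\]
The exponential coordinate $t=x_0$ has a left-invariant differential, so $G$ is globally hyperbolic, see~\cite[\S\,5]{lp}. Groups of step two can have abnormal curves of every causal character. The next theorem shows that none of them is an obstruction.

\begin{theorem}\label{th:carnot}
If $G$ has step at most two, then $\Box$ has a unique retarded Green operator. Moreover,
\begin{equation}\label{eq:minkowski}
\|(G^+f)(t)\|\le\int_{-\infty}^t(t-t')\,\|f(t')\|\,dt',
\end{equation}
where the norms are the $L^2$ norms on the level sets of $t$.
\end{theorem}

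\begin{proof}
Take the Fourier transform along $\g_2$. For $\lambda\in\g_2^*$, the fields $X_a$ become operators $\nabla_a=\partial_a+i\alpha_a(x)$ on $\R^{1,r}$, where the $\alpha_a$ are real linear functions and
\[
[\nabla_a,\nabla_b]=i\lambda([e_a,e_b])=ig(\Phi e_a,e_b),\qquad\Phi\in\mathfrak{so}(1,r).
\]
The operator $\Box_\lambda=\nabla_0^2-\sum\nabla_j^2$ is a classical wave operator. So $\Box_\lambda u=f$ has a unique retarded solution for $f\in C_c^\infty(\R^{1,r})$. Let us show that this solution satisfies~\eqref{eq:minkowski} for every $\lambda$.

The group $e^{\sigma\Phi}$ defines a flow on the closed ball of rays of the future cone. By Brouwer's theorem this flow has a stationary point. After a rotation of $e_1,\dots,e_r$, we get
\[
\Phi w=\epsilon w,\qquad w=e_0+\beta e_1,\qquad 0\le\beta\le1,\qquad\epsilon\in\R.
\]
Since $g(\Phi w,w)=0$, either $\epsilon=0$ or $\beta=1$. Put
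\[
W=\nabla_0+\beta\nabla_1,\qquad Y_1=\sqrt{1-\beta^2}\,\nabla_1,\qquad Y_j=\nabla_j\quad(j\ge2).
\]
We have $[W,\nabla_b]=i\epsilon g(w,e_b)$. So all $Y_j$ commute with $W$, and $\kappa=[W,\nabla_1]$ is a constant. Therefore
\begin{equation}\label{eq:boxW}
\Box_\lambda=W^2-2\beta\nabla_1W-\beta\kappa-\sum Y_j^2.
\end{equation}

The constant $\beta\kappa$ can grow with $\lambda$. We remove it by a half-integration along $W$. The operator $e^{-\sigma W}$ is the translation by $\sigma w$ multiplied by a function of modulus one. On smooth functions supported in a translate of the future cone, define
\[
I^a=\frac1{\Gamma(a)}\int_0^\infty\sigma^{a-1}e^{-\sigma W}\,d\sigma,\qquad a>0.
\]
These operators commute with $W$ and the $Y_j$. They satisfy $I^aI^b=I^{a+b}$ and $I^1=W^{-1}$. The relation $e^{-\sigma W}\nabla_1=(\nabla_1-\sigma\kappa)e^{-\sigma W}$ gives
\[
I^a\nabla_1=\nabla_1I^a-a\kappa I^{a+1}.
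\]
Apply $I^{1/2}$ to the equation $\Box_\lambda u=f$, written in the form~\eqref{eq:boxW}. The terms with $\kappa$ cancel, and $v=I^{1/2}u$ satisfies
\[
W^2v-2\beta\nabla_1Wv-\sum Y_j^2v=I^{1/2}f.
\]
The operators $W-\partial_t$, $\nabla_1$ and $Y_j$ are skew-symmetric on each level set of $t$. Hence
\[
\frac d{dt}\left(\|Wv\|^2+\sum\|Y_jv\|^2\right)=2\re\jb{I^{1/2}f,Wv},
\]
and so $\|Wv(t)\|\le\int_{-\infty}^t\|I^{1/2}f\|\,dt'$. Let $\mathcal J^a$ be the scalar Riemann--Liouville integral in $t$. Then $\|I^av\|\le\mathcal J^a\|v\|$ for any $v$. Since $u=I^{1/2}Wv$, we obtain
\[
\|u\|\le\mathcal J^{1/2}\mathcal J^1\mathcal J^{1/2}\|f\|=\mathcal J^2\|f\|,
\]
as claimed.

Now let $f\in C_c^\infty(G)$. The retarded solutions with the sources $\hat f(\cdot,\lambda)$ depend continuously on $\lambda$. By Plancherel's theorem and Minkowski's integral inequality, they define a solution $G^+f$ of $\Box u=f$ that satisfies~\eqref{eq:minkowski}. Right-invariant vector fields commute with $\Box$. By uniqueness for each $\lambda$, they also commute with $G^+$. So all derivatives of $G^+f$ are locally in $L^2$, and $G^+f$ is smooth.

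The function $t$ is bounded below on $\supp G^+f$. Hence a backward admissible path in $\supp G^+f$ stays in a compact set. Lemma~\ref{lem:support} gives $\supp G^+f\subset\A^+(\supp f)$. Time reversal gives advanced solutions for $\Box^t=\Box$, and Proposition~\ref{prop:global} completes the proof.
\end{proof}

\begin{corollary}\label{crl:free}
Let $G$ be a free Carnot group of rank at least two, with any Lorentzian form on $\g_1$. Then $\Box$ has a retarded Green operator if and only if the step of $G$ is at most two.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:carnot}. If the step is at least three, then sending $e_a$ to the fields of Example~\ref{ex:model} defines a homomorphism of Lie algebras. Evaluating the images at the origin and applying $dz$, we obtain a covector $\lambda\in\g^*$ that satisfies the conditions of Theorem~\ref{th:non}.
\end{proof}

\section{Discussion of the Results}\label{sec:discussion}

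Global hyperbolicity of sub-Lorentzian structures has been studied mainly for the sake of longest paths, see~\cite{grochowski,lp} and the recent papers~\cite{podobryaev,beden}. Our results separate its two classical consequences. For example, on a free Carnot group of step three every reachable point is reached by a longest path~\cite{lp}, but the d'Alembertian has no retarded Green operator.

The wave equation has been studied extensively for products, where $X_0=\partial_t$ commutes with the other fields. There energy is conserved and existence follows from the spectral theorem. Propagation in this case was investigated by Melrose~\cite{melrose}, and its relation to abnormal curves by Letrouit~\cite{letrouit}. For indefinite second order operators on groups of step two, local solvability and fundamental solutions were studied by M\"uller and Ricci~\cite{muller-ricci} and, on pseudo H-type groups, by Bauer, Froehly and Markina~\cite{bfm}. The point of Theorem~\ref{th:carnot} is that the solution is supported in the reachable set and obeys~\eqref{eq:minkowski}, with no assumption on the brackets.

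In the theory of hyperbolic operators with double characteristics~\cite{ivrii-petkov,nishitani}, contact points are effectively hyperbolic. So local well-posedness at contact points is known. It is also known that a bicharacteristic tangent to the double characteristic set can make the Cauchy problem ill posed~\cite{nishitani}. At the covectors of Theorem~\ref{th:non}, and at Martinet and Engel points, the matrix $\lambda([X_a,X_b])$ changes rank. Transitions of spectral type are treated in~\cite{nishitani-transition} under a strict positivity condition on the subprincipal symbol and the Hamilton map, and in~\cite{bernardi-nishitani} under the assumption that this rank is constant. We do not know of earlier work that decides solvability in terms of the causal character of abnormal curves.

Several tools are borrowed. The scheme that plays an a priori inequality against asymptotic solutions is the one used by Ivrii and Petkov~\cite{ivrii-petkov}. Complex frequencies of the Klein--Gordon equation in a strong potential were found by Schiff, Snyder and Weinberg~\cite{ssw}, and the indefinite charge form is a standard way to study them~\cite{lnt}. The Phragm\'en--Lindel\"of step of Lemma~\ref{lem:eigen} follows the completeness argument of Keldysh. The elliptic counterpart $-\sum\partial_j^2+(V-\omega)^2$ of our pencil arises in the study of analytic hypoellipticity~\cite{plr,hrw}. In Theorem~\ref{th:exist}, the idea of paying for the logarithmic variation of a coefficient by a finite loss of derivatives comes from equations with time-dependent coefficients~\cite{cjs}. The weight $\Psi$ is modeled on the Budan--Fourier count of sign changes. The half-integration in Theorem~\ref{th:carnot} is analogous to the shift of parameter in the Euler--Poisson--Darboux equation.

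Three cases are left open. Corollary~\ref{crl:ranktwo}(a) does not cover lightlike abnormal directions. Theorem~\ref{th:carnot} does not cover non-invariant structures of step two or horizontal first order terms. Finally, the quantitative part of condition~(2) in Theorem~\ref{th:non} is used only in Lemma~\ref{lem:rellich}, to exclude real frequencies. We do not know whether the Legendre condition alone is enough in rank greater than two.

\end{document}
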